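# Penalty matrices for the augmented Lagrangian method with full Jacobian decomposition: a density threshold and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separable monotone variational inequalities whose coupling matrices have full column rank. We determine what the augmented Lagrangian method with full Jacobian decomposition can achieve when its penalty parameter is replaced by a fixed positive definite matrix. The answer depends on the density $\rho$ of the ranges of the coupling matrices. Some matrix makes the unmodified method converge on all solvable continuous monotone problems if and only if $\rho<4/3$. We also find the optimal rate when there are no set constraints, the mappings are strongly monotone and cocoercive with condition number $\kappa$, and any $m-1$ of the $m$ ranges span the constraint space. The best worst-case convergence factor is then $1-\Theta(\kappa^{-\nu})$, with constants depending on the coupling matrices. Here $\nu=1/2$ for $\rho<4/3$ and $\nu=1$ for $\rho>4/3$. For $\rho=4/3$ we have $\nu=s/(s+1)$, where $s$ is an integer invariant of the ranges that can take any positive value. The results extend to relaxed and proximal variants, with an explicit threshold in place of $4/3$.

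*2020 Mathematics Subject Classification.* 49M27, 65K15, 90C33.

*Key words and phrases.* Variational inequality, Jacobian decomposition, penalty matrix, subspace arrangement, convergence rate.

## 1. Introduction

The subject of this paper is the following separable variational inequality: find $v^*=(y_1^*,\dots,y_m^*,\lambda^*)\in Y_1\times\dots\times Y_m\times\mathbb R^l$ such that

$$
(y_i-y_i^*)^T\big(g_i(y_i^*)-B_i^T\lambda^*\big)\ge0\quad\forall y_i\in Y_i,\ i=1,\dots,m,\qquad \sum_{i=1}^mB_iy_i^*=b. \tag{1}
$$

Throughout, each $Y_i\subseteq\mathbb R^{n_i}$ is closed and convex, each $g_i$ is continuous and monotone, each $B_i$ has full column rank, and (1) has a solution. Such problems describe traffic and market equilibria. When $g_i=\nabla\phi_i$, (1) is the optimality system for minimizing $\sum_i\phi_i(y_i)$ subject to the same constraints.

Two decompositions of the augmented Lagrangian method are classical. The Gauss–Seidel decomposition updates the blocks in turn. It may diverge for $m\ge3$ [3], although it converges for strongly convex objectives and a small penalty [8]. The full Jacobian decomposition computes all $y_i^{k+1}\in Y_i$ in parallel from

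$$
(y_i-y_i^{k+1})^T\Big\{g_i(y_i^{k+1})-B_i^T\Big[\lambda^k-H\Big(\sum_{j\ne i}B_jy_j^k+B_iy_i^{k+1}-b\Big)\Big]\Big\}\ge0\quad\forall y_i\in Y_i, \tag{2}
$$

and then sets

$$
\lambda^{k+1}=\lambda^k-H\Big(\sum_iB_iy_i^{k+1}-b\Big). \tag{3}
$$

The usual choice is $H=\beta I$. He, Hou and Yuan [9] showed that this scheme may diverge, and restored convergence by a relaxation step $\alpha<2(1-\sqrt{m/(m+1)})$. Deng et al. [4] and He, Ma and Yuan [11] instead add proximal terms with weights of order $m$. For a related method, Ruszczyński [14] bounds the step through the number of blocks that share a constraint. The unmodified scheme is known to converge when the $B_i$ are nearly orthogonal [4].

Wang, Desai and He [15] and Yan [16] study the unmodified scheme for strongly monotone $g_i$. Yan's aim is to weaken the requirements on the moduli $\mu_i$, which tend to be small and unknown. However, the range $\beta\le\min_i2\mu_i/((m-1)\|B_i\|^2)$ stated in [16] still involves the moduli, and it is too large. For $m=2$, $Y_i=\mathbb R$, $B_i=1$, $b=0$, $g_i(y)=y$ and $\beta=1$, the sequence $y_1^k=y_2^k=-\lambda^k=(-1)^k$ satisfies (2)–(3). The error is in inequality (16) of [16], which bounds $\|\sum_ix_i\|^2$ by $\sum_i\|x_i\|^2$ for $x_i\in\operatorname{ran}B_i$.

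The best constant in that inequality depends on the inner product, and a penalty matrix changes the inner product. This suggests two questions. For which constraints can a penalty matrix remove the need for strong monotonicity? How fast is the method with the best matrix? Penalty matrices are well established for two-block alternating direction methods [6, 10], but we know of no answer to either question for (2)–(3).

We answer both in terms of the *density*

$$
\rho=\max_{\{0\}\ne V\subseteq\mathbb R^l}\frac{\sum_i\dim(V\cap\operatorname{ran}B_i)}{\dim V}, \tag{4}
$$

where $V$ runs over subspaces. Always $\rho\le m$, and $\rho=m/l$ for $m\ge l$ scalar blocks in general position.

* **Convergence (Theorem 3.7).** Some fixed $H\succ0$ makes (2)–(3) converge on every problem (1) with the given $B_i$ if and only if $\rho<4/3$. All positive multiples of that matrix then work as well. Blocks with a given positive modulus may be left out of (4), at the price of a restriction on the size of $H$.
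* **Rate (Theorem 3.8).** Suppose that any $m-1$ of the ranges span $\mathbb R^l$, that $Y_i=\mathbb R^{n_i}$, and that the $g_i$ are strongly monotone and cocoercive with condition number $\kappa$. For fixed $B_i$, the best $H$ has worst-case convergence factor $1-\Theta(\kappa^{-\nu})$. The exponent is $1/2$, $s/(s+1)$ or $1$ according as $\rho$ is below, at or above $4/3$. Here $s$ is the depth introduced in Definition 2.3.
* **Variants.** Both theorems cover relaxation, proximal terms and other multiplier steps, with the threshold (10). For example, the relaxation of [9] can be made convergent on all monotone problems exactly when $\alpha<2-2\sqrt{1-1/\rho}$.

Several ingredients are known. Lemma 3.1 is a contraction estimate of the kind used in [9, 11]. Lemmas 3.3 and 3.4 are versions of facts about radial isotropy, Brascamp–Lieb data and semistable representations [1, 2, 5, 12], for which we include short proofs. Chains of subobjects are known to control degenerating scalings in other settings [7, 13]. The contributions here are the link between this geometry and the Jacobian method, the matching estimates of Lemmas 3.5 and 3.6, and the two theorems.

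Section 2 fixes notation and defines the depth. Section 3 states the method and proves the results. Section 4 concludes.

## 2. Preliminaries

Write $B=[B_1,\dots,B_m]$, $n=\sum_in_i$, $g=(g_1,\dots,g_m)$ and $\|x\|_A^2=x^TAx$. For a symmetric matrix $H\succ0$, let $h_{\min}$ and $h_{\max}$ be its extreme eigenvalues, and put

$$
M=B^THB,\qquad D=\operatorname{diag}(B_1^THB_1,\dots,B_m^THB_m).
$$

Then $D\succ0$ and $M\preceq mD$. The letters $c$ and $C$ denote positive constants that depend only on the $B_i$ and on the scalar parameters $a,\alpha,\gamma$ of Section 3. They may change from line to line.

**Definition 2.1.**

a) For a symmetric $\Sigma_i\succeq0$, the mapping $g_i$ is *$\Sigma_i$-monotone* if $(y-y')^T(g_i(y)-g_i(y'))\ge\|y-y'\|_{\Sigma_i}^2$ for all $y,y'\in Y_i$. The case $\Sigma_i=\mu I$ is $\mu$-strong monotonicity.

b) It is *$1$-cocoercive* if $(y-y')^T(g_i(y)-g_i(y'))\ge\|g_i(y)-g_i(y')\|^2$ for all $y,y'\in Y_i$. A $1$-Lipschitz gradient of a convex function on $\mathbb R^{n_i}$ has this property.

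**Definition 2.2.** An *arrangement* is a Euclidean space $E$ with subspaces $R_1,\dots,R_m$. For a subspace $V$, put $d(V)=\sum_i\dim(V\cap R_i)$. The *density* is the maximum of $d(V)/\dim V$ over $V\ne\{0\}$. A *morphism* of arrangements is a linear map that sends the $i$th subspace into the $i$th subspace for every $i$.

The arrangement of problem (1) is $E=\mathbb R^l$, $R_i=\operatorname{ran}B_i$. Given an inner product $H$ on an arrangement, let $P_i$ and $P_V$ be the $H$-orthogonal projections onto $R_i$ and $V$. Let $\sigma(H)$ be the largest eigenvalue of $\sum_iP_i$. It is the least nonnegative constant such that

$$
\Big\|\sum_ix_i\Big\|_H^2\le\sigma(H)\sum_i\|x_i\|_H^2\qquad\forall x_i\in R_i. \tag{5}
$$

For problem (1), this reads $M\preceq\sigma(H)D$.

If $V\subseteq U$, then $U/V$ is an arrangement with the quotient norm and the subspaces $((R_i\cap U)+V)/V$. In it,

$$
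d(W/V)=d(W)-d(V)\qquad\text{for }V\subseteq W\subseteq U. \tag{6}
$$

Fix $t>0$ and consider an arrangement of density at most $t$. Call $V$ *tight* if $d(V)=t\dim V$. Since $(U+V)\cap R_i\supseteq(U\cap R_i)+(V\cap R_i)$, we have $d(U+V)+d(U\cap V)\ge d(U)+d(V)$. Hence, if $U$ and $V$ are tight, so are $U+V$ and $U\cap V$, and

$$
(U+V)\cap R_i=(U\cap R_i)+(V\cap R_i). \tag{7}
$$

By (6), the quotient by a tight subspace $V$ again has density at most $t$. Its tight subspaces are the $W/V$ with $W\supseteq V$ tight.

A nonzero arrangement is *simple* if its tight subspaces are exactly $\{0\}$ and $E$. The *socle* is the sum of all minimal nonzero tight subspaces, and is $\{0\}$ if there are none. A minimal tight subspace either lies in a given tight subspace or meets it trivially. By (7), the socle is therefore a direct sum of simple arrangements.

**Definition 2.3.** Suppose that the density is at most $t$. Let $S_0=\{0\}$, and let $S_j/S_{j-1}$ be the socle of $E/S_{j-1}$. The *depth* $s$ is the least $j\ge1$ for which some linear projection of $E/S_{j-1}$ onto $S_j/S_{j-1}$ is a morphism.

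The depth is finite because the chain $S_j$ stabilizes. If the density is less than $t$, then $S_1=\{0\}$ and $s=1$.

## 3. Convergence analysis

We analyze (2)–(3) together with its usual modifications.

**Augmented Lagrangian method with full Jacobian decomposition and penalty matrix $H$**

**S0.** Choose $H\succ0$, $a>0$, $\alpha,\gamma\in(0,2)$ and $v^0=(y^0,\lambda^0)$. Set $k=0$.

**S1.** For $i=1,\dots,m$ in parallel, find $\tilde y_i^k\in Y_i$ such that

$$
(y_i-\tilde y_i^k)^T\big\{g_i(\tilde y_i^k)-B_i^T[\lambda^k-H(By^k-b)]+aB_i^THB_i(\tilde y_i^k-y_i^k)\big\}\ge0\quad\forall y_i\in Y_i. \tag{8}
$$

**S2.** Set

$$
y^{k+1}=y^k+\alpha(\tilde y^k-y^k),\qquad\lambda^{k+1}=\lambda^k-\gamma H(B\tilde y^k-b). \tag{9}
$$

**S3.** Increase $k$ by one and return to S1.

Each subproblem is strongly monotone and so has a unique solution. From now on,

$$
\theta=1-\frac\alpha2,\qquad t=\frac{2a}{\alpha+\gamma\theta}. \tag{10}
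$$

**Remark 1.** The choice $a=\alpha=\gamma=1$ gives (2)–(3), with $t=4/3$. The relaxed method of [9] has $a=1$ and $\gamma=\alpha$, so $t=4/(\alpha(4-\alpha))$. The proximal method of [11] has $\alpha=1$, so $t=4a/(2+\gamma)$.

The first two lemmas concern the iteration. For $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)\succeq0$, define

$$
Q=2\theta\Sigma+2a(D-M/t),\qquad Q_0=2\Sigma+(2-\gamma)M,\qquad N=\frac{Q+\theta Q_0}{2\alpha}. \tag{11}
$$

**Lemma 3.1.** *Let $v^*$ solve (1), and put*

$$
\mathcal E_k=\gamma^{-1}\|\lambda^k-\lambda^*\|_{H^{-1}}^2+\|y^k-y^*\|_N^2,\qquad e_k=(\tilde y^k-y^*)^T(g(\tilde y^k)-g(y^*)).
$$

*With $\Delta^k=\tilde y^k-y^k$ and $\bar y^k=(y^k+y^{k+1})/2$,*

$$
\mathcal E_{k+1}\le\mathcal E_k-2\big(e_k-\|\tilde y^k-y^*\|_\Sigma^2\big)-\|\bar y^k-y^*\|_{Q_0}^2-\theta\|\Delta^k\|_Q^2. \tag{12}
$$

*Proof.* Drop the index $k$, and let $y,\tilde y,\bar y,\lambda$ denote differences from the solution. Take $y_i=y_i^*$ in (8) and $y_i=\tilde y_i^k$ in (1), and add. This gives $e\le\tilde y^T(B^T\lambda-My-aD\Delta)$. By (9),

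$$
\gamma^{-1}\big(\|\lambda^{k+1}-\lambda^*\|_{H^{-1}}^2-\|\lambda\|_{H^{-1}}^2\big)=-2\lambda^TB\tilde y+\gamma\|\tilde y\|_M^2\le-2(e-\|\tilde y\|_\Sigma^2)+Z,
$$

where $Z=-2\|\tilde y\|_\Sigma^2-2\tilde y^TMy-2a\tilde y^TD\Delta+\gamma\|\tilde y\|_M^2$. Substituting $\tilde y=\bar y+\theta\Delta$ and $y=\bar y-\frac\alpha2\Delta$ yields

$$
Z=-\|\bar y\|_{Q_0}^2-\theta\|\Delta\|_Q^2-\bar y^T(Q+\theta Q_0)\Delta.
$$

Finally, $\bar y^T(Q+\theta Q_0)\Delta=2\alpha\bar y^TN\Delta=\|y^{k+1}-y^*\|_N^2-\|y\|_N^2$. $\square$

**Lemma 3.2.** *Let $Y_i=\mathbb R^{n_i}$, $b=0$ and $g(y)=\Sigma y$. Suppose that*

$$
K(w)=\Sigma+a\Big(1-\frac1w\Big)D+\Big(\frac1w+\frac{\gamma}{\alpha(w-1)}\Big)M
$$

*is singular for a real $w\notin\{0,1\}$. Then the method has a trajectory $v^k=z^kv^0$ with $y^0\ne0$ and $z=1+\alpha(w-1)$. If $Q$ is not positive definite, there is such a trajectory with $z\le-1$.*

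*Proof.* Take $0\ne y^0\in\ker K(w)$ and $\lambda^0=-\frac{\gamma w}{\alpha(w-1)}HBy^0$. At $\tilde y^0=wy^0$, the expressions in braces in (8) form the vector $wK(w)y^0=0$. Then (9) gives $v^1=zv^0$, and the first claim follows by linearity.

For the second claim, note that $K(1-2/\alpha)=Q/(2\theta)$, while $K(w)\to\Sigma+aD\succ0$ as $w\to-\infty$. If $Q\not\succ0$, the least eigenvalue of $K(w)$ therefore vanishes at some $w\le1-2/\alpha$. $\square$

The next four lemmas concern only the arrangement.

**Lemma 3.3.** *The density of an arrangement equals $\inf_{H\succ0}\sigma(H)$.*

*Proof.* For every subspace $V$,

$$
\sigma(H)\dim V\ge\sum_i\operatorname{tr}(P_VP_i)\ge d(V). \tag{13}
$$

Conversely, suppose that $\sigma(H)\ge r>0$ for all $H\succ0$. The quadratic forms $r\sum_i\|x_i\|_H^2-\|\sum_ix_i\|_H^2$ on $R_1\times\dots\times R_m$ then form a convex cone containing no positive definite form. Separating this cone from the positive definite forms gives a nonzero positive semidefinite matrix. Regard it as the second moment matrix of random vectors $x_i\in R_i$, and put $x=\sum_ix_i$. Then

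$$
r\sum_i\mathbb E\|x_i\|_H^2\le\mathbb E\|x\|_H^2\qquad\forall H\succeq0.
$$

Let $V$ be the smallest subspace that contains $x$ almost surely. Taking $H$ with kernel $V$ shows that $x_i\in V\cap R_i$ almost surely. In particular $V\ne\{0\}$.

Now choose $H$ so that the second moment of $x$ is the identity on $V$ in an $H$-orthonormal basis. By the Cauchy–Schwarz inequality,

$$
\dim V=\mathbb E\|x\|_H^2=\sum_i\mathbb E\langle x_i,P_{V\cap R_i}x\rangle_H\le\Big(\frac{\dim V}r\Big)^{1/2}d(V)^{1/2}.
$$

Hence $d(V)\ge r\dim V$. $\square$

**Lemma 3.4.** *Let $E$ be a simple arrangement.*

a) *For some $\varepsilon_0>0$, the ratio $h_{\max}/h_{\min}$ is bounded on $\{H:\sigma(H)\le t+\varepsilon_0\}$. Moreover, some $H$ satisfies $\sum_iP_i=tI$.*

b) *Every morphism from $E$ to an arrangement of density at most $t$ takes its values in the socle.*

*Proof.* a) Let $H$ be a limit of positive definite matrices $H_k$ of norm one with $\limsup\sigma(H_k)\le t$. Put $V=\ker H$, so $V\ne E$. By (5), $H$ induces an inner product on $E/V$ with $\sigma\le t$. By (6) and (13), $d(E)-d(V)\le t\dim(E/V)$. Since $E$ is tight, so is $V$, and hence $V=\{0\}$.

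Compactness now gives the first assertion. Together with Lemma 3.3, it also gives an $H\succ0$ with $\sigma(H)\le t$. Since $\operatorname{tr}\sum_iP_i=t\dim E$, this forces $\sum_iP_i=tI$.

b) Let $\phi\ne0$ be a morphism with kernel $V$. Then

$$
t\dim\phi(E)\ge d(\phi(E))\ge\sum_i\dim\phi(R_i)=d(E)-d(V)\ge t\dim\phi(E).
$$

Equality holds throughout. Thus $V$ is tight, so $V=\{0\}$, and $\phi$ is an isomorphism of arrangements onto its image. That image is a minimal nonzero tight subspace. $\square$

When the density equals $t$, the infimum in Lemma 3.3 need not be attained. The depth measures how ill-conditioned a nearly optimal matrix must be.

**Lemma 3.5.** *Let $\rho\le t$ and let $s$ be the depth. If $\varepsilon>0$ and $\sigma(H)\le t+\varepsilon$, then $h_{\max}/h_{\min}\ge c\,\varepsilon^{1-s}$.*

*Proof.* Since $h_{\max}/h_{\min}\ge1$, we may assume that $s\ge2$ and that $\eta=\sqrt{l\varepsilon}$ is smaller than a fixed constant.

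*Step 1: near orthogonality.* Let $V$ be tight, and let $R_i'$ be the $H$-orthogonal complement of $R_i\cap V$ in $R_i$. We have $\operatorname{tr}(P_VP_i)=\dim(V\cap R_i)+\operatorname{tr}(P_VP_{R_i'})$. Thus (13) gives $\sum_i\operatorname{tr}(P_VP_{R_i'})\le\varepsilon\dim V$, and so

$$
\|P_Vx\|_H\le\eta\|x\|_H\qquad\forall x\in R_i'. \tag{14}
$$

*Step 2: the simple factors.* Put $W=S_{s-1}$. Fix a maximal chain of tight subspaces $\{0\}=W_0\subset\dots\subset W_p=W$, independently of $H$. Each $F_r=W_r/W_{r-1}$ is simple. Let $J_r:F_r\to W_r$ send a class to its $H$-shortest representative. The ranges of the $J_r$ form an $H$-orthogonal decomposition of $W$.

Let $z$ lie in the $i$th subspace of $F_r$. It has a representative $x\in R_i\cap W_r$ that is $H$-orthogonal to $R_i\cap W_{r-1}$. Since $J_rz=x-P_{W_{r-1}}x$, (14) gives

$$
\|x\|_H^2\le\frac{\|J_rz\|_H^2}{1-\eta^2},\qquad\|x-J_rz\|_H\le2\eta\|J_rz\|_H. \tag{15}
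$$

For one such pair $(z_i,x_i)$ for each $i$, we have $\|J_r\sum_iz_i\|_H\le\|\sum_ix_i\|_H$. Hence the norm $z\mapsto\|J_rz\|_H$ on $F_r$ satisfies (5) with constant $(t+\varepsilon)/(1-\eta^2)$. By Lemma 3.4 a), there are numbers $\ell_r>0$ such that

$$
c\,\ell_r\|z\|\le\|J_rz\|_H\le\ell_r\|z\|\qquad\forall z\in F_r. \tag{16}
$$

*Step 3: one factor $\eta$ per level.* Let $\pi_j:E\to E/S_j$ be the quotient map, and put

$$
\Lambda_j=\max_{0\ne x\in W}\|\pi_jx\|/\|x\|_H.
$$

Clearly $\Lambda_0\le h_{\min}^{-1/2}$. By (15) and (16), the map $\pi_jJ_r/\ell_r$ sends each unit vector of the $i$th subspace of $F_r$ to within $2\eta\Lambda_j$ of $\pi_jR_i$.

The morphisms $F_r\to E/S_j$ are the solutions of a homogeneous linear system that does not depend on $H$. Therefore $\pi_jJ_r/\ell_r$ is within $C\eta\Lambda_j$ of a morphism. By Lemma 3.4 b), that morphism takes its values in $S_{j+1}/S_j$. It follows that $\|\pi_{j+1}J_r\|\le C\eta\Lambda_j\ell_r$. Decomposing $x\in W$ along the ranges of the $J_r$ and using (16), we obtain $\Lambda_{j+1}\le C\eta\Lambda_j$. Thus

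$$
\Lambda_{s-2}\le C\eta^{s-2}h_{\min}^{-1/2}. \tag{17}
$$

*Step 4: the last level.* The map $P_W$ induces a linear projection $\psi$ of $E/S_{s-2}$ onto $W/S_{s-2}$. Applying (14) with $V=W$ gives

$$
\operatorname{dist}(\psi\pi_{s-2}x,\ \pi_{s-2}R_i)\le\Lambda_{s-2}\,\eta\,h_{\max}^{1/2}\|x\|\qquad\forall x\in R_i.
$$

By the definition of $s$, no projection onto $W/S_{s-2}$ is a morphism. These projections form an affine space, on which the morphism conditions are a fixed inconsistent linear system. The residual of such a system is bounded away from zero. Hence $\Lambda_{s-2}\,\eta\,h_{\max}^{1/2}\ge c$, and (17) completes the proof. $\square$

The next lemma shows that this bound is attained. It makes the excess of $M$ over $tD$ small compared with $I$, which the rate analysis requires.

**Lemma 3.6.** *Let $\rho\le t$, let $s$ be the depth, and let $B$ have full row rank. For every sufficiently small $\delta>0$, there is an $H$ such that*

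$$
cI\preceq H\preceq C\delta^{1-s}I,\qquad M\preceq tD+C\delta I,\qquad H^{-1}\preceq C\,BD^{-1}B^T. \tag{18}
$$

*Proof. Step 1: coordinates.* Put $V_j=S_j$ for $j<s$, and $V_s=E$. For $j<s$, the arrangement $V_j/V_{j-1}$ is a direct sum of simple ones. By Lemma 3.4 a), it has an inner product with $\sum_iP_i=tI$.

The arrangement $V_s/V_{s-1}$ is the direct sum of its socle and the kernel of the projection in Definition 2.3. That kernel has no nonzero tight subspace, so it is zero or has density less than $t$. By Lemmas 3.3 and 3.4 a), $V_s/V_{s-1}$ has an inner product with $\sum_iP_i\preceq tI$.

Fixed changes of basis in $\mathbb R^l$ and in the $\mathbb R^{n_i}$ affect only the constants in (18). Choose bases adapted to the chains $V_j$ and $R_i\cap V_j$ whose images in each $V_j/V_{j-1}$ are orthonormal for the inner products just chosen. Then each $B_i$ is block upper triangular. Its diagonal blocks $U_{i1},\dots,U_{is}$ have orthonormal columns (possibly none), and

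$$
\sum_iU_{ij}U_{ij}^T=tI\quad(j<s),\qquad0\prec\sum_iU_{is}U_{is}^T\preceq tI.
$$

Let $t>\zeta_1\ge\dots\ge\zeta_p\ge0$ be the eigenvalues of $tI-\sum_iU_{is}U_{is}^T$, with orthonormal eigenvectors $u_1,\dots,u_p$, and put $\zeta_{p+1}=0$. For $r=1,\dots,p$, introduce an auxiliary matrix $B_{m+r}$ whose only nonzero block is $U_{m+r,s}=[u_1,\dots,u_r]$. Give it the weight $w_{m+r}=\zeta_r-\zeta_{r+1}$, and put $w_i=1$ for $i\le m$. Then

$$
\sum_{i=1}^{m+p}w_iU_{ij}U_{ij}^T=tI\quad(1\le j\le s),\qquad\sum_{i>m}w_i=\zeta_1<t. \tag{19}
$$

*Step 2: a nonnegative potential.* Define

$$
f(H)=\sum_{i=1}^{m+p}w_i\log\det(B_i^THB_i)-t\log\det H.
$$

Write $H=T^TT$ with $T$ upper triangular, and put $H_j=T_{jj}^TT_{jj}$. The matrix $TB_i$ is block upper triangular with diagonal blocks $T_{jj}U_{ij}$. By Gram–Schmidt, its Gram determinant is at least the product of the Gram determinants of these blocks. Consequently

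$$
\log\det(B_i^THB_i)\ge\sum_j\log\det(U_{ij}^TH_jU_{ij})\ge\sum_j\operatorname{tr}\big(U_{ij}^T(\log H_j)U_{ij}\big).
$$

The second inequality is Jensen's inequality in an eigenbasis of $U_{ij}^TH_jU_{ij}$. Summing with the weights $w_i$ and using (19) gives $f(H)\ge0$.

*Step 3: a test matrix.* Let $G$ be block diagonal with $j$th block $\delta^{1-j}I$. Multiply the $j$th block column of $G^{1/2}B_i$ by $\delta^{(j-1)/2}$. The resulting matrix $X_i$ has diagonal blocks $U_{ij}$, and its other blocks are $O(\sqrt\delta)$. Hence

$$
\log\det(X_i^TX_i)\le\operatorname{tr}(X_i^TX_i-I)\le C\delta.
$$

Taking traces in (19) shows that the terms in $\log\delta$ cancel in $f(G)$. Thus $f(G)=\sum_iw_i\log\det(X_i^TX_i)\le C\delta$.

*Step 4: a regularized minimizer.* Since $f\ge0$, the function

$$
f(H)+\delta\operatorname{tr}H^{-1}+\delta^s\operatorname{tr}H
$$

has a minimizer $H\succ0$. Its value at $G$ is at most $C\delta$. The minimizer therefore satisfies $\operatorname{tr}H^{-1}\le C$ and $\operatorname{tr}H\le C\delta^{1-s}$, which is the first part of (18). Stationarity gives

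$$
BD^{-1}B^T+\sum_{i>m}w_iB_i(B_i^THB_i)^{-1}B_i^T=tH^{-1}+\delta H^{-2}-\delta^sI.
$$

The auxiliary sum lies between $0$ and $\zeta_1H^{-1}$, and $\delta^sI\preceq C\delta H^{-1}$. Hence

$$
(t-\zeta_1-C\delta)H^{-1}\preceq BD^{-1}B^T\preceq t\hat H^{-1},\qquad\hat H=\big(H^{-1}+\tfrac\delta tH^{-2}\big)^{-1}.
$$

For small $\delta$, the left inequality is the third part of (18). The right inequality is equivalent to $B^T\hat HB\preceq tD$. Since $\hat H\succeq H-(\delta/t)I$, it gives the second part. $\square$

We can now decide when a suitable penalty matrix exists.

**Theorem 3.7.** *Fix the $B_i$, the parameters $a,\alpha,\gamma$, and symmetric matrices $\Sigma_i\succeq0$. Let $\rho_0$ be the density of the subspaces $B_i(\ker\Sigma_i)$.*

a) *If $\rho_0<t$, there is an $H\succ0$ for which the method converges to a solution, from every starting point, on every problem (1) with $\Sigma_i$-monotone mappings.*

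b) *If $\rho<t$, there is an $H$ with $M\prec tD$. For every $\beta>0$, the method with penalty matrix $\beta H$ converges to a solution, from every starting point, on every monotone problem (1).*

c) *If $\rho_0\ge t$, then for every $H\succ0$ the method has a nonconvergent trajectory on the single problem with $Y_i=\mathbb R^{n_i}$, $b=0$ and $g_i(y_i)=\Sigma_iy_i$.*

*Proof.* We first show that $Q\succ0$ implies convergence for $\Sigma_i$-monotone mappings. In this case $N\succ0$. By (12), the sequence $v^k$ is bounded, $\Delta^k\to0$, and $B\bar y^k\to b$. Passing to the limit in (8) shows that every cluster point solves (1). Take such a point as $v^*$. Then $\mathcal E_k$ is nonincreasing and tends to zero along a subsequence, so $v^k\to v^*$.

If $\rho<t$, Lemma 3.3 gives an $H$ with $M\prec tD$. This inequality is invariant under scaling of $H$, and it gives $Q\succ0$ for $\Sigma=0$. This proves b).

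If $\rho_0<t$, Lemma 3.3 gives an $H$ for which $D-M/t$ is positive definite on $\ker\Sigma$. By a Schur complement, $2\theta\Sigma+2a\beta(D-M/t)\succ0$ for small $\beta>0$. The matrix $\beta H$ proves a).

If $\rho_0\ge t$, then (13) shows that no $H$ makes $Q$ positive definite on $\ker\Sigma$. Lemma 3.2 gives c). $\square$

For the rate, let $\mathcal P_\kappa$ be the class of problems (1) with the given $B_i$, with $Y_i=\mathbb R^{n_i}$, and with each $g_i$ both $1$-cocoercive and $\mu$-strongly monotone, where $\mu=1/\kappa$. The normalization loses nothing, since $g$, $\lambda$ and $H$ can be scaled together. When $B$ has full row rank, each such problem has a unique solution. Define

$$
q_\kappa(H)=\sup\ \limsup_{k\to\infty}\|v^k-v^*\|^{1/k},
$$

where the supremum is over $\mathcal P_\kappa$ and all starting points.

**Theorem 3.8.** *Fix the $B_i$ and $a,\alpha,\gamma$. Assume that any $m-1$ of the subspaces $\operatorname{ran}B_i$ span $\mathbb R^l$. Then, for all sufficiently large $\kappa$,*

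$$
c\,\kappa^{-\nu}\le1-\inf_{H\succ0}q_\kappa(H)\le C\kappa^{-\nu},\qquad
\nu=\begin{cases}1/2,&\rho<t,\\ s/(s+1),&\rho=t,\\ 1,&\rho>t,\end{cases}
$$

*where $s$ is the depth. The same holds if $\mathcal P_\kappa$ is restricted to convex quadratic programs.*

*Proof. Step 1: attaining the rate.* Suppose first that $\rho\le t$, and recall that $s=1$ if $\rho<t$. Take $\delta=\kappa^{-1/(s+1)}$, and multiply the matrix of Lemma 3.6 by $c\mu/\delta$ with $c$ small. The resulting $H$ satisfies

$$
h_{\min}^{-1}\le C\kappa^\nu,\quad h_{\max}\le C\mu\kappa^\nu,\quad2a(D-M/t)\succeq-\tfrac12\theta\mu I,\quad H^{-1}\preceq C\,BD^{-1}B^T. \tag{20}
$$

If $\rho>t$, then $H=c\mu I$ satisfies (20) with $\nu=1$.

Apply Lemma 3.1 with $\Sigma=\frac\mu2I$. Then $Q\succeq\frac12\theta\mu I$, $Q_0\succeq\mu I$ and $N\succ0$. Also $e_k\ge\mu\|\tilde y^k-y^*\|^2$. Writing $X_k=\|y^k-y^*\|^2+\|\Delta^k\|^2$, we obtain

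$$
\mathcal E_k-\mathcal E_{k+1}\ge e_k+c\mu X_k. \tag{21}
$$

Since there are no set constraints, (1) and (8) give

$$
B^T(\lambda^k-\lambda^*)=g(\tilde y^k)-g(y^*)+M(y^k-y^*)+aD\Delta^k.
$$

Use cocoercivity, the inequality $MD^{-1}M\preceq m^2D$, and the last part of (20). They yield

$$
\|\lambda^k-\lambda^*\|_{H^{-1}}^2\le C\|B^T(\lambda^k-\lambda^*)\|_{D^{-1}}^2\le C\big(e_k/h_{\min}+h_{\max}X_k\big).
$$

Moreover, $N\preceq C(h_{\max}+\mu)I$. Thus (20) and (21) give $\mathcal E_k\le C\kappa^\nu(\mathcal E_k-\mathcal E_{k+1})$, and hence $q_\kappa(H)\le1-c\kappa^{-\nu}$.

*Step 2: the spectrum of a fast matrix.* For the opposite bound we use only the two quadratic problems with $b=0$ and $g(y)=\Sigma y$, where $\Sigma=I$ or $\Sigma=\mu I$. Suppose that, for some $H$, all trajectories on both problems have convergence factor at most $q\in[0,1)$. Put $\omega_1=\gamma(1-q)/8$.

For $0<\omega\le\omega_1$ we have $1-\alpha\omega>q$. By Lemma 3.2, the matrix

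$$
K(1-\omega)=\Sigma-a_\omega D-b_\omega M,\qquad a_\omega=\frac{a\omega}{1-\omega},\quad b_\omega=\frac\gamma{\alpha\omega}-\frac1{1-\omega},
$$

is therefore nonsingular. On this interval, $c\omega\le a_\omega\le C\omega$ and $c/\omega\le b_\omega\le C/\omega$. For $\omega$ near zero, the matrix is positive definite on $\ker B$ and negative definite on $(\ker B)^\perp$. Hence it has $n-l$ positive and $l$ negative eigenvalues throughout $(0,\omega_1]$.

Take $\omega=\min\{\omega_1,c_1/h_{\max}\}$, with the constant $c_1$ so small that $a_\omega D\preceq\frac12I$. The case $\Sigma=I$ gives an $l$-dimensional subspace on which $b_\omega\|By\|_H^2\ge\frac12\|y\|^2$. The matrix $B$ maps this subspace onto $\mathbb R^l$, so

$$
h_{\min}\ge c\,\omega. \tag{22}
$$

The case $\Sigma=\mu I$ gives a subspace $Z$ of dimension $n-l$ on which $a_\omega\|y\|_D^2+b_\omega\|By\|_H^2\le\mu\|y\|^2$. By (22), every unit vector of $Z$ is within $C\sqrt\mu$ of $\ker B$. The two subspaces have equal dimension, so every unit vector $y\in\ker B$ is also within $C\sqrt\mu$ of $Z$. For such $y$,

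$$
\|y\|_D^2\le C\mu/\omega+C\mu h_{\max}. \tag{23}
$$

By the spanning assumption, every $y_i\in\mathbb R^{n_i}$ is the $i$th block of a vector in $\ker B$. Hence no nonzero $H\succeq0$ makes $\|y\|_D$ vanish on all of $\ker B$. By compactness, some unit vector $y\in\ker B$ has $\|y\|_D^2\ge c\,h_{\max}$. For small $\mu$, (23) now gives

$$
h_{\max}\le C\mu/\omega. \tag{24}
$$

For small $\mu$ this excludes $\omega=c_1/h_{\max}$. So (22) and (24) hold with $\omega=\omega_1$.

*Step 3: the exponent.* The method converges for $\Sigma=\mu I$, so $Q\succ0$ by Lemma 3.2. Since $D\succeq c\,h_{\min}I$, (22) gives

$$
\sigma(H)\le t+C\mu/\omega_1.
$$

If $\rho>t$, Lemma 3.3 yields $\omega_1\le C\mu$. If $\rho\le t$, Lemma 3.5, (22) and (24) yield

$$
c\,(\omega_1/\mu)^{s-1}\le h_{\max}/h_{\min}\le C\mu/\omega_1^2,
$$

that is, $\omega_1\le C\mu^{s/(s+1)}$. In both cases $1-q\le C\kappa^{-\nu}$. $\square$

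We finish with consequences for the unmodified scheme (2)–(3), for which $t=4/3$. Taking $V=\sum_iB_iU_i$ in one direction and $U_i=B_i^{-1}(V)$ in the other, we can rewrite (4) as

$$
1-\frac1\rho=\max\frac{\dim\big(\ker B\cap(U_1\times\dots\times U_m)\big)}{\sum_i\dim U_i}. \tag{25}
$$

The maximum is over subspaces $U_i\subseteq\mathbb R^{n_i}$, not all zero.

**Remark 2.** More blocks can help. For the consensus constraint $y_1=\dots=y_m$, formula (25) gives $\rho=m/(m-1)$. Thus some penalty matrix makes (2)–(3) converge on all monotone consensus problems exactly when $m\ge5$.

**Remark 3.** Every depth occurs. Let $e_{j1},e_{j2},e_{j3}$ $(1\le j\le s)$ be a basis of $\mathbb R^{3s}$, and put $e_{0,1}=0$. Take $4s$ scalar blocks, whose $j$th group has the columns

$$
e_{j1},\quad e_{j2},\quad e_{j3},\quad e_{j1}+e_{j2}+e_{j3}+e_{j-1,1}.
$$

Let $V_j$ be the span of the first $j$ groups. Each $V_j/V_{j-1}$ consists of four lines in general position in $\mathbb R^3$, so it is simple with density $4/3$. Counting group by group gives $\rho=4/3$. The same count shows that, for tight $V$, the image of $V\cap V_j$ in $V_j/V_{j-1}$ is zero unless $V$ contains the whole $j$th group. In the latter case $V$ also contains $e_{j-1,1}$.

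Hence the $V_j$ are the only nonzero tight subspaces, and $S_j=V_j$. A projection as in Definition 2.3 with $j<s$ would produce another tight subspace from its kernel, so the depth is $s$. Each column lies in the span of the others, so Theorem 3.8 applies. All the exponents $1/2,\,2/3,\,3/4,\dots$ therefore occur.

**Corollary 3.9.** *Every problem (1) has an equivalent form with $4m$ blocks and density less than $4/3$. On this form, (2)–(3) converges with penalty matrix $\beta H$ for every $\beta>0$, where $H$ depends only on the $B_i$.*

*Proof.* Replace block $i$ by four blocks $y_{i1},\dots,y_{i4}$, each with the data $(g_i,Y_i)$. Impose $y_{i1}=\dots=y_{i4}$ and $\sum_iB_iy_{i1}=b$. The new kernel is the diagonal copy of $\ker B$.

A feasible $y$ is the primal part of a solution of (1) exactly when some $u\perp\ker B$ has $u_i\in g_i(y_i)+N_{Y_i}(y_i)$ for all $i$, where $N_{Y_i}$ is the normal cone. Repeating $u$ four times, or averaging over the four copies, shows that the two problems have the same primal solutions.

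Take subspaces $U_{ij}$ of total dimension $p>0$. For some $j$ we have $\sum_i\dim U_{ij}\le p/4$. The part of the new kernel inside $\prod_{i,j}U_{ij}$ embeds in $\ker B\cap\prod_iU_{ij}$. By (25), its dimension is at most $(1-1/\rho)p/4<p/4$. So the new density is less than $4/3$, and Theorem 3.7 b) applies. $\square$

## 4. Conclusion

With a fixed penalty matrix and coupling matrices of full column rank, the density of the ranges decides whether the fully Jacobian augmented Lagrangian method can dispense with strong monotonicity. Below the threshold, a suitable matrix is obtained from the constraints alone by solving the linear matrix inequality $M\prec tD$, and no modulus has to be estimated. Under the hypotheses of Theorem 3.8, the optimal time constant is of order $\sqrt\kappa$ below the threshold, $\kappa^{s/(s+1)}$ at it, and $\kappa$ above it.

The matrix $H$ is dense in general, although the subproblems remain independent and keep their size. The constants in the rates depend on the $B_i$. Penalty matrices with prescribed sparsity, and matrices that change during the iteration, are not covered.
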